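\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\text{SW}}
\newcommand{\KL}{\text{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\allowdisplaybreaks

\title{\bf The Price of Districts in Randomized Cardinal Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In distributed voting, each of $k$ districts nominates one of $m$ alternatives, and the winner is picked among the nominees. We determine how much social welfare this procedure must lose when the districts have equal size, know the unit-sum valuations of their agents, and randomize independently, using rules that may depend on $k$ and $m$. For every fixed $\varepsilon>0$ and all $k\le m^{1-\varepsilon}$, the best possible distortion is
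\[
\Theta\left(\min\left\{k,\ \frac{\sqrt{m}}{k^{1/4}},\ \frac{m}{k}\right\}\right).
\]
For larger $k$, our bounds are within a factor of $O(\log m)$ of each other. The worst case over all $k$ is $\Theta(m^{2/5})$, and it occurs at $k\approx m^{2/5}$. Earlier work established a bound of $\Theta(k)$ for unanimous in-district rules, and gave no lower bound for unrestricted ones. We also show that if the in-district rule must be neutral, then the best possible distortion for $k\le m^{1-\varepsilon}$ is $\Theta(\min\{k,m/k\})$, and the worst case over all $k$ rises to $\Theta(\sqrt m)$.
\end{abstract}

\section{Introduction}
Many collective decisions are made in two stages. The states of a federation or the departments of a university first settle on their own nominees, and a central body then chooses among those nominees without seeing the preferences behind them. The {\em distortion} framework of \citet{procaccia2006} measures what is lost when decisions are based on such partial information. The distortion of a mechanism is the worst-case ratio between the largest {\em social welfare} of any alternative and the expected social welfare of the alternative that the mechanism selects.

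\citet{distributed2020} brought this framework to elections with $m$ alternatives and $k$ districts, and analyzed deterministic mechanisms whose second stage is {\sc Plurality}. \citet{revisiting} then allowed arbitrary rules, including randomized ones, in both stages. For {\em cardinal} mechanisms, in which each district knows the valuations of its own agents, they proved that {\sc Uniform-of-Range-Voting} has distortion at most $k$. In this mechanism every district nominates its best alternative, and the nominee of a random district wins. They gave a matching lower bound of $\Omega(k)$ for {\em unanimous} in-district rules, and a lower bound of $\Omega(\sqrt k)$ for deterministic ones. They also gave a mechanism with distortion $O(\sqrt{m\log m})$ that needs only the rankings of the agents.

\subsection{The price of districts}
A central authority that knows all valuations achieves distortion $1$. The best distortion of a randomized cardinal distributed mechanism is therefore the loss caused by the districts alone. No part of it can be blamed on ordinal ballots or on the absence of randomization. We call this quantity the {\em price of districts}.

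The results above show that the price of districts is $O(\min\{k,\sqrt{m\log m}\})$. They do not bound it from below, and to our knowledge no lower bound that grows with $k$ or $m$ has been published. The difficulty is that a general in-district rule can use its nominee as a {\em signal}. A district may nominate an alternative that it does not value, in order to abstain or to say something about a different alternative. A lower bound has to rule out every code of this kind. We show that such codes reduce the distortion by a polynomial factor, and we determine by how much.

\subsection{Our Contributions}
We work with unit-sum valuations, districts that randomize independently, and rules that may depend on $k$ and $m$. Except in Section~\ref{sec:asymmetric}, all districts have the same size. We do not consider incentives. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[t]
\centering
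\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
In-district rule & Distortion for $k\le m^{1-\varepsilon}$ & Worst case over all $k$\\ \hline
Neutral & $\Theta(\min\{k,\ m/k\})$ & $\Theta(\sqrt m)$\\
Unrestricted & $\Theta(\min\{k,\ \sqrt m/k^{1/4},\ m/k\})$ & $\Theta(m^{2/5})$\\ \hline
\end{tabular}
\caption{The best possible distortion of randomized cardinal mechanisms with symmetric districts, for any fixed $\varepsilon>0$. For unanimous in-district rules and $k<m$, it is $\Theta(k)$ \citep{revisiting}.}
\label{tab:results}
\end{table}

\smallskip
\noindent
{\bf Neutral Mechanisms.}
In Section~\ref{sec:neutral} we study in-district rules that treat all alternatives alike. For $k\le m^{1-\varepsilon}$, the better of {\sc Uniform-of-Range-Voting} and a simple sampling mechanism is asymptotically optimal in this class. The lower bound comes from a structural lemma that applies to all mechanisms. Informally, when welfare is thinly spread, a mechanism with distortion $\delta$ must confine all but $O(\delta)$ of its nominations to a set of $O(k\delta)$ alternatives.

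\smallskip
\noindent
{\bf General Mechanisms.}
Section~\ref{sec:general} contains our main result. For $m^{2/5}\le k\le m^{2/3}$ we design a mechanism with distortion $O(\sqrt m/k^{1/4})$ (Theorem~\ref{thm:upper}). A few districts nominate alternatives that they value, most of the others nominate alternatives that serve as hints, and the second stage looks for a nomination that a hint confirms. We then prove that, for all $k$ and $m$, every mechanism has distortion $\Omega(\min\{k,\sqrt m/k^{1/4},m/k\})$ (Theorem~\ref{thm:lower}). This holds even if every district uses a different rule.

It follows that {\sc Uniform-of-Range-Voting} is asymptotically optimal among all mechanisms for up to $m^{2/5}$ districts. Past that point the price of districts falls. It is always $O(m^{2/5})$, which is polynomially less than the distortion $\Theta(\sqrt m)$ that ordinal ballots cause in a centralized election \citep{boutilier2015,ebadian2022}. For districts of unequal but publicly known sizes we obtain an upper bound of $O(m^{2/5}\log(km))$.

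\subsection{Further Related Work}
\citet{survey2021} survey the distortion literature. Distributed voting with metric costs has been studied by \citet{anshelevich2022} and \citet{voudouris2023} for deterministic mechanisms, and by \citet{abam2025} also for randomized ones. The bounds in that setting are constants.

Closer to our question is the work on voting with limited communication. \citet{caragiannis2011} let each voter name an alternative with probability equal to her value for it, and showed that {\sc Plurality} is then nearly optimal in large electorates. The sampling mechanism of Section~\ref{sec:neutral} applies their idea to districts. \citet{mandal2019,mandal2020} showed that $\widetilde\Theta(m/\delta^3)$ bits per voter are necessary and sufficient for distortion $\delta$ with randomized elicitation. In their model the random query is common to all voters, any alternative may win, and the bound is a worst case over the number of voters. Our hard instances share with theirs the idea, taken from multi-party set disjointness, of hiding a common alternative in many sets. \citet{bhaskar2026} bound the total number of value queries needed for low distortion.

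Two of our tools come from other areas. Hashing items into buckets to detect frequent ones is standard in streaming algorithms \citep{charikar2004}. The fact that a short message says little about most of many independent coordinates underlies lower bounds in communication complexity \citep{baryossef2004} and distributed learning \citep{shamir2014}; see also \citet{acharya2018} on inference from short simultaneous messages. What is particular to distributed voting is that the messages are themselves the only possible outputs.

\section{Preliminaries}\label{sec:prelims}
We use the model of \citet{revisiting}. An instance consists of $n$ {\em agents}, a set $A$ of $m\ge2$ {\em alternatives}, and a partition of the agents into {\em districts} $N_1,\dots,N_k$. Agent $i$ has a valuation $v_i:A\to\mathbb R_{\ge0}$ with $\sum_{a}v_i(a)=1$. Unless stated otherwise the districts are {\em symmetric}, that is, each has $\lambda=n/k$ agents. Our results hold for every $\lambda\ge1$.

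\subsection{Mechanisms}
A (randomized, cardinal) {\em distributed mechanism} has two steps.
\begin{itemize}
\item Step 1: Each district $d\in[k]$ applies an {\em in-district rule} to the valuations of its agents and obtains a random {\em representative} $a_d\in A$.
\item Step 2: An {\em over-districts rule} sees only $(a_1,\dots,a_k)$ and picks a random {\em winner} $w\in\{a_1,\dots,a_k\}$.
\end{itemize}
The $k$ districts and the over-districts rule use mutually independent randomness. The rules may depend on $k$ and $m$. For symmetric districts, our mechanisms use one in-district rule everywhere and ignore the order of the representatives; our lower bounds require neither property. An in-district rule is {\em neutral} if renaming the alternatives in its input renames them in the same way in its output distribution. It is {\em unanimous} if it selects with certainty an alternative that all its agents rank first.

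We write $\pi_d(a)=\Pr[a_d=a]$ and $\pi(a)=\sum_d\pi_d(a)$, and $\pi(X)=\sum_{a\in X}\pi(a)$ for $X\subseteq A$. Thus $\pi(A)=k$.

\subsection{Social Welfare and Distortion}
The {\em social welfare} of $a$ is $\SW(a)=\sum_i v_i(a)$. The {\em distortion} of a mechanism is the supremum of $\max_a\SW(a)/\E[\SW(w)]$ over all instances with the given $n$, $m$ and $k$. It is convenient to rescale. Let
\[
u_d(a)=\frac1{|N_d|}\sum_{i\in N_d}v_i(a),\qquad W(a)=\sum_{d\in[k]}u_d(a).
\]
Each $u_d$ is a probability distribution over $A$. With symmetric districts $W=\SW/\lambda$, so we refer to $W(a)$ as the {\em welfare} of $a$. We denote by $o$ an alternative of maximum welfare and put $W^*=W(o)$. Since $\sum_aW(a)=k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:average}
\frac1k\sum_{a\in A}W(a)^2\ge\frac km .
\end{equation}

\subsection{Some useful tools}
{\bf Concentration:} If $N$ is a sum of independent $[0,1]$-valued random variables and has mean $\mu$, then the Chernoff bounds give, for every $t>0$,
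\begin{equation}\label{eq:chernoff}
\Pr[N\ge t]\le(e\mu/t)^t,\qquad \Pr[N\le\mu/2]\le e^{-\mu/8}.
\end{equation}

\smallskip
\noindent
{\bf Information:} We need two standard facts about the Kullback--Leibler divergence $\KL$, which we measure in nats.

\begin{lemma}\label{lem:info}
(a) Let $(\xi_a)_{a\in A}$ be independent indicator variables with means $p_a$. Let $Y$ be a random variable with values in $A$, with law $Q$ and with conditional law $Q_a$ given $\xi_a=1$. Then $\sum_{a:p_a>0}p_a\KL(Q_a\|Q)\le\ln m$.

(b) Let $P$ and $Q$ be distributions on a finite set, with finite likelihood ratio $\ell=P/Q$. For every $\Lambda>e$ we have $P[\ell>\Lambda]\le\KL(P\|Q)/(\ln\Lambda-1)$.
\end{lemma}

\begin{proof}
(a) The mutual information $I(\xi_a;Y)$ is the expected divergence from $Q$ of the law of $Y$ given $\xi_a$, so it is at least $p_a\KL(Q_a\|Q)$. By independence, $\sum_aI(\xi_a;Y)\le I((\xi_a)_{a};Y)\le\ln m$.

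(b) We have $\KL(P\|Q)=\E_Q[\ell\ln\ell-\ell+1]$. The integrand is non-negative, and it is at least $\ell\cdot(\ln\Lambda-1)$ when $\ell>\Lambda$.
\end{proof}

\section{Neutral mechanisms}\label{sec:neutral}
In {\sc Uniform-of-Range-Voting}, district $d$ chooses a maximizer of $u_d$, and the representative of a uniformly random district wins. Its distortion is at most $k$ \citep{revisiting}, and its in-district rule is neutral if ties are broken uniformly at random. When there are many districts, the following mechanism, which we call {\sc Sampling}, does better.
\begin{itemize}
\item Each district $d$ draws its representative from the distribution $u_d$.
\item With probability $1/2$, the representative of a uniformly random district wins. Otherwise an alternative that represents the most districts wins.
\end{itemize}

\begin{theorem}\label{thm:sampling}
The distortion of {\sc Sampling} is $O\big(1+\frac mk\cdot\frac{\log m}{\log(2+m/k)}\big)$. In particular, it is $O(m/k)$ when $k\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
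\end{theorem}

\begin{proof}
Let $R=2+m/k$, $t_0=\max\{8,\ln(4m)/\ln R\}$ and $t=W^*/2$. The representative of a random district has expected welfare $\frac1k\sum_aW(a)^2\ge k/m$. So if $t\le t_0$, the ratio of $W^*$ to the expected welfare of the winner is at most $4t_0m/k$.

Suppose that $t>t_0$. Each alternative $a$ represents $W(a)$ districts in expectation. By \eqref{eq:chernoff}, $o$ represents at least $t$ districts with probability at least $1-e^{-2}$. An alternative of welfare at most $t/(eR)$ does so with probability at most $R^{-t}\le1/(4m)$. Hence, with probability at least $1/2$, every alternative that represents the most districts has welfare above $W^*/(2eR)$. Altogether the distortion is $O(R+t_0m/k)$.
\end{proof}

The next lemma applies to all mechanisms and is used in both of our lower bounds. The idea is that a single district with a strong preference must be heard, and this is impossible if many other districts are making nominations that look just like its own.

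\begin{lemma}\label{lem:sparse}
Consider a mechanism with distortion $\delta$. Suppose that the valuation profiles of the districts are drawn independently, in such a way that $\max_aW(a)\le1/(4\delta)$ with probability at least $2/3$. Let $\pi$ include this randomness, and call $x\in A$ {\em rare} if $\pi(x)\le1/(4\delta)$. Then
\[
\sum_{x\text{ rare}}\pi(x)\le4\delta .
\]
\end{lemma}

\begin{proof}
Fix a rare alternative $x$ and a district $d$. Replace the agents of $d$ by agents with value $1$ for $x$. With probability at least $2/3$, the resulting instance has $W(x)\ge1$ and $W(a)\le W(x)/(4\delta)$ for all $a\ne x$. On any such instance,
\[
\frac{W(x)}{\delta}\le\E[W(w)]\le\Pr[w=x]\cdot W(x)+\frac{W(x)}{4\delta},
\]
so $x$ wins with probability at least $3/(4\delta)$. Overall, $x$ wins with probability at least $1/(2\delta)$.

The probability that $x$ represents a district other than $d$ is at most $\pi(x)\le1/(4\delta)$. So with probability at least $1/(4\delta)$, $x$ wins and represents no other district, which forces $a_d=x$. Let $\gamma_d(x)$ be the probability that $x$ wins and represents no other district when $a_d$ is set to $x$ and the other representatives are drawn as usual. We have shown that $\gamma_d(x)\ge1/(4\delta)$.

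Now return to the original random instance. By independence, the event that $x$ wins and that $d$ is the only district it represents has probability $\pi_d(x)\gamma_d(x)$. These events are disjoint for different pairs $(d,x)$. Summing over all districts and all rare alternatives gives the claim.
\end{proof}

\begin{theorem}\label{thm:neutral}
Every mechanism with neutral in-district rules has distortion at least $\frac14\min\{k,m/k\}$.
\end{theorem}

\begin{proof}
Suppose that the distortion $\delta$ is at most $m/(4k)$, and let all agents have value $1/m$ for all alternatives. Then $W(a)=k/m\le1/(4\delta)$ for all $a$, and by neutrality $\pi(a)=k/m$ as well. Every alternative is rare, so Lemma~\ref{lem:sparse} gives $k\le4\delta$.
\end{proof}

\begin{corollary}
With neutral in-district rules, the best possible distortion is $\Theta(\min\{k,m/k\})$ for every fixed $\varepsilon>0$ and all $k\le m^{1-\varepsilon}$. Its worst case over all $k$ is $\Theta(\sqrt m)$.
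\end{corollary}

\section{General mechanisms}\label{sec:general}
Lemma~\ref{lem:sparse} leaves an opening for rules that are not neutral. About $k\delta$ alternatives can fail to be rare, and the lemma does not limit how many districts choose them. We use these alternatives as an alphabet for hints.

\subsection{A mechanism with hints}
Let $m^{2/5}\le k\le m^{2/3}$ and $m\ge4$. Define
\[
\Delta=\frac{\sqrt m}{k^{1/4}},\qquad g=\frac{m}{k\Delta}=\frac{\Delta^3}{m},\qquad\rho=\frac\Delta k .
\]
Direct calculation gives
\begin{equation}\label{eq:parameters}
m^{1/3}\le\Delta\le k,\qquad 1\le g\le m^{1/5}\le\Delta,\qquad\rho=\frac{g^2}{\Delta}\le1 .
\end{equation}
Fix a partition of $A$ into $\lfloor m/\lceil2g\rceil\rfloor$ {\em buckets} of size at least $\lceil 2g\rceil$. There are at most $k\Delta/2$ buckets, and each has between $2$ and $5g$ members. In each bucket, name one member the {\em head} and another the {\em deputy}. All remaining alternatives are {\em ordinary}. Let $h(a)$ be the head of the bucket of $a$. Since heads serve as hints, a district that wants to propose a head names its deputy instead. Accordingly, let $c(a)$ be the deputy of the bucket of $a$ if $a$ is a head, and let $c(a)=a$ otherwise.

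Let $t_d$ be a maximizer of $u_d$, and call district $d$ {\em strong} if $u_d(t_d)\ge1/g$. In the mechanism {\sc Hints}, district $d$ uses exactly one of the following modes.
\begin{itemize}
\item {\em Hint mode}, with probability $1/4$: draw $a$ from $u_d$ and choose $h(a)$.
\item {\em Sample mode}, with probability $\rho/4$: draw $a$ from $u_d$ and choose $c(a)$.
\item {\em Top mode}, with probability $1/4$ if $d$ is strong and $0$ otherwise: choose $c(t_d)$.
\item {\em Filler mode}, with the remaining probability (at least $1/4$): choose a uniformly random head.
\end{itemize}
A non-head $y$ is {\em confirmed} if both $y$ and $h(y)$ are representatives. To {\em settle on} a confirmed $y$ means to output $y$ or $h(y)$ with probability $1/2$ each. The over-districts rule runs one of the following six rules, each with probability $1/6$. If that rule has nothing to choose from, the representative of a random district wins.
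\begin{itemize}
\item {\sc Uniform}$(X)$, where $X$ is the set of heads, of deputies, or of ordinary alternatives: pick uniformly among the districts whose representative lies in $X$, and output that representative.
\item {\sc Match}$(X)$, where $X$ is the set of deputies or of ordinary alternatives: call a bucket {\em active} if it contains a confirmed member of $X$. Pick an active bucket uniformly, pick one of its confirmed members of $X$ uniformly, and settle on it.
\item {\sc Count}: among the confirmed alternatives, settle on one that represents the most districts.
\end{itemize}

To see where the parameters come from, suppose that $o$ has welfare $1/g$, spread over many districts, and that all other alternatives have the average welfare $k/m=1/(g\Delta)$. Up to constant factors, $c(o)$ is chosen in sample mode with probability $\rho/g$ and $h(o)$ is chosen with probability $1/g$. So $c(o)$ is confirmed with probability $\rho/g^2=1/\Delta$, while only $O(1)$ other alternatives are confirmed in expectation. The proof has to cope with all other ways of spreading welfare over districts and buckets.

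We begin with some properties of the in-district rule. For a non-head $y$ let $U(y)=\sum_{a:c(a)=y}W(a)$. Settling on $y$ yields expected welfare at least $U(y)/2$.
\begin{itemize}
\item[(P1)] A non-head $y$ is chosen only in sample mode or top mode. The expected number of districts that choose it in sample mode is $\rho U(y)/4$. The number of strong districts with $c(t_d)=y$ is at most $gU(y)$. In particular, $\pi(y)\le gU(y)/2$.
\item[(P2)] Let $z$ be the head of a bucket with total welfare $B$. Then $\pi(z)\ge B/4$ because of hint mode, and $\pi_d(z)\ge1/(2k\Delta)$ for every $d$ because of filler mode. By (P1), the non-heads of the bucket represent at most $gB/2$ districts in expectation.
\end{itemize}
The next three lemmas analyze the three kinds of over-districts rules.

\begin{lemma}\label{lem:uniform}
The expected welfare of {\sc Uniform}$(X)$ is at least $\sum_{y\in X}\pi(y)W(y)/(1+\pi(X))$.
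\end{lemma}

\begin{proof}
Given $a_d=y\in X$, district $d$ is picked with probability $\E[1/(1+N)]$, where $N$ is the number of other districts with a representative in $X$. Since $\E[N]\le\pi(X)$, Jensen's inequality bounds this probability from below by $1/(1+\pi(X))$.
\end{proof}

\begin{lemma}\label{lem:count}
If $\rho W^*\ge64$, then the expected welfare of {\sc Count} is $\Omega(W^*/\Delta)$.
\end{lemma}

\begin{proof}
Let $t=\rho W^*/16\ge4$. By (P1) and \eqref{eq:chernoff}, $c(o)$ represents at least $2t$ districts, except with probability at most $e^{-2}$. By (P2), $h(o)$ is a representative, except with probability at most $e^{-W^*/4}\le e^{-16}$.

Consider a non-head $y$ with $U(y)<W^*/(16\Delta)$. Since $g/\Delta\le\rho$, at most $gU(y)<t$ districts choose $y$ in top mode. The number that choose it in sample mode has mean at most $t/(4\Delta)$. By \eqref{eq:chernoff} and $\Delta^3\ge m$, this number reaches $t$ with probability at most $(e/(4\Delta))^t\le(e/4)^4/m$.

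We have $e^{-2}+e^{-16}+(e/4)^4<1/2$. So with probability at least $1/2$, $c(o)$ is confirmed and represents more districts than every such $y$. In that case {\sc Count} settles on some $y'$ with $U(y')\ge W^*/(16\Delta)$.
\end{proof}

\begin{lemma}\label{lem:match}
Suppose that $\rho W^*<64$. Let $X$ be the set of deputies or of ordinary alternatives, and let $r$ be the largest number of members of $X$ in a bucket. Let $y\in X$ lie in a bucket with head $z$ and total welfare $B$. For a non-empty set $T$ of districts, put
\[
\alpha=\sum_{d\in T}\pi_d(y),\qquad\beta=\min_{d\in T}\big(\pi(z)-\pi_d(z)\big).
\]
Then the expected welfare of {\sc Match}$(X)$ is
\[
\Omega\left(\min\left\{\frac{W^*}{\Delta},\ \ U(y)\cdot\frac{\min\{1,\alpha\}\cdot\min\{1,\beta\}}{(1+rW^*)\cdot\min\{r,1+gB\}}\right\}\right).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the number of active buckets and let $L=rW^*$. We distinguish two cases.

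\smallskip
\noindent
{\em Case 1: $\Pr[Z>L]\ge1/2$.} Let $\theta=W^*/(64\Delta)$. Then $\theta<1/(\rho\Delta)=1/g^2\le1/g$. Call $y'\in X$ {\em poor} if $U(y')<\theta$. By (P1), a poor $y'$ is never chosen in top mode, so $\pi(y')\le\rho\theta/4$. It takes two different districts to confirm $y'$, so by independence it is confirmed with probability at most $\pi(y')\pi(h(y'))$. The expected number of confirmed poor alternatives is therefore at most
\[
r\cdot\frac{\rho\theta}{4}\sum_{z'\text{ head}}\pi(z')\le\frac{r\rho\theta k}{4}=\frac{L}{256}.
\]
By Markov's inequality, with probability at least $1/4$ we have $Z>L$ and at most $L/2$ poor alternatives are confirmed. At least half of the active buckets then contain no confirmed poor alternative. The expected welfare is thus at least $\frac14\cdot\frac12\cdot\frac\theta2=\Omega(W^*/\Delta)$.

\smallskip
\noindent
{\em Case 2: $\Pr[Z\le L]>1/2$.} Let $F$ be the probability, given the representatives, that {\sc Match}$(X)$ settles on $y$. Let $N_y$ be the number of districts in $T$ that $y$ represents, and let $N_z$ be the number of all districts that $z$ represents. For $d\in T$ and $d'\ne d$, let $\mathcal E_{d,d'}$ be the event that $a_d=y$ and $a_{d'}=z$. Exactly $N_yN_z$ of these events occur, and so
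\begin{equation}\label{eq:pairs}
\E[F]\ge\sum_{d\in T}\sum_{d'\ne d}\pi_d(y)\,\pi_{d'}(z)\cdot\E\left[\frac{F}{N_yN_z}\ \middle|\ \mathcal E_{d,d'}\right].
\end{equation}
Fix $d$ and $d'$, and write $\beta_d=\pi(z)-\pi_d(z)$. By independence, conditioning on $\mathcal E_{d,d'}$ amounts to drawing all representatives as usual and then overwriting $a_d$ by $y$ and $a_{d'}$ by $z$. By Markov's inequality and (P2), with probability at least $\frac12-\frac38=\frac18$ all of the following hold before the overwriting:
\begin{itemize}
\item $Z\le L$;
\item $y$ represents at most $8\alpha$ districts in $T$;
\item $z$ represents at most $8\beta_d$ districts other than $d$;
\item the non-heads in the bucket of $y$ represent at most $4gB$ districts.
\end{itemize}
The overwriting confirms $y$ and activates no other bucket. Afterwards $Z\le1+L$, $N_y\le1+8\alpha$ and $N_z\le1+8\beta_d$, and the bucket of $y$ has at most $\min\{r,1+4gB\}$ confirmed members of $X$. Substituting in \eqref{eq:pairs} and summing over $d'$, we get
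\[
\E[F]\ge\frac{1}{8(1+L)\min\{r,1+4gB\}}\sum_{d\in T}\frac{\pi_d(y)}{1+8\alpha}\cdot\frac{\beta_d}{1+8\beta_d}.
\]
The sum is at least $\min\{1,\alpha\}\min\{1,\beta\}/81$, and the expected welfare is at least $\E[F]\cdot U(y)/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $m^{2/5}\le k\le m^{2/3}$, the distortion of {\sc Hints} is $O(\sqrt m/k^{1/4})$.
\end{theorem}

\begin{proof}
It suffices to show that on every instance one of the six rules has expected welfare $\Omega(W^*/\Delta)$. By Lemma~\ref{lem:count} we may assume that $\rho W^*<64$. Let $u^*=\max_{d,a}u_d(a)$.

\smallskip
\noindent
{\em Case 1: $u^*<1/g$ and $W^*\le2/g$.} No district is strong. If $X$ is the set of heads, then $\pi(y)\ge W(y)/4$ for $y\in X$, and $1+\pi(X)\le2k$. If $X$ is the set of deputies or of ordinary alternatives, then $\pi(y)\ge\rho W(y)/4$ for $y\in X$, and $1+\pi(X)\le1+\rho k/4\le2\Delta$. Either way, Lemma~\ref{lem:uniform} gives expected welfare at least $\sum_{y\in X}W(y)^2/(8k)$. By \eqref{eq:average}, these three bounds add up to at least
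\[
\frac{k}{8m}=\frac{1}{8g\Delta}\ge\frac{W^*}{16\Delta}.
\]

\smallskip
\noindent
{\em Case 2: $u^*\ge1/g$ and $u^*\ge W^*/2$.} Then $W^*\le2$, and some strong district $d$ has $W(t_d)\ge W^*/2$. Suppose first that $t_d$ is ordinary. Let $X$ be the set of ordinary alternatives, and let $\sigma$ be the number of other strong districts $d'$ with $t_{d'}\in X$. Top mode alone gives $\sum_{y\in X}\pi(y)W(y)\ge(W^*/2+\sigma/g)/4$. Also, $1+\pi(X)\le1+\Delta/4+(\sigma+1)/4\le(6\Delta+\sigma)/4$. By Lemma~\ref{lem:uniform} and $g\le\Delta$, {\sc Uniform}$(X)$ has expected welfare at least
\[
\frac{W^*/2+\sigma/g}{6\Delta+\sigma}\ge\min\left\{\frac{W^*}{12\Delta},\frac1g\right\}=\frac{W^*}{12\Delta}.
\]
If $t_d$ is a head or a deputy, apply Lemma~\ref{lem:match} to the set of deputies, with $y=c(t_d)$ and $T=\{d\}$. Here $r=1$, $U(y)\ge W^*/2$ and $\alpha\ge1/4$. By (P2), $\beta\ge(k-1)/(2k\Delta)\ge1/(4\Delta)$. The denominator in the lemma is at most $3$, so the expected welfare is $\Omega(W^*/\Delta)$.

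\smallskip
\noindent
{\em Case 3: neither of the above.} Then $u^*<W^*/2$ and $W^*>2/g$. Apply Lemma~\ref{lem:match} with $y=c(o)$, and let $T$ consist of all districts except one that maximizes $\pi_d(z)$. We have $U(y)\ge W^*$ and $\alpha\ge\rho(W^*-u^*)/4\ge\rho W^*/8$, so $\min\{1,\alpha\}\ge\rho W^*/64$. Every $d\in T$ has $\pi_d(z)\le\pi(z)/2$, so $\beta\ge B/8$ by (P2). Since $r\le5g$ and $B\ge W^*>1/g$, we also have $1+rW^*\le6gW^*$ and $\min\{r,1+gB\}\le5g\min\{1,B\}$. The second term of the minimum in the lemma is therefore
\[
\Omega\left(W^*\cdot\frac{\rho W^*\cdot\min\{1,B\}}{gW^*\cdot g\min\{1,B\}}\right)=\Omega\left(\frac{\rho W^*}{g^2}\right)=\Omega\left(\frac{W^*}{\Delta}\right),
\]
where the last step uses \eqref{eq:parameters}.
\end{proof}

\subsection{A matching lower bound}
Let
\[
\Phi=\min\left\{k,\ \frac{\sqrt m}{k^{1/4}},\ \frac mk\right\},
\]
and note that $\Phi\le m^{2/5}$. Throughout this subsection we suppose, for a contradiction, that some mechanism has distortion $\delta\le\eta\Phi$, where $\eta\le1/1000$ is a sufficiently small absolute constant. Since $\delta\ge1$, we have $k\le m$ and $m\ge\eta^{-5/2}$. We may therefore assume that $m$ exceeds any given absolute constant. Put
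\[
q=1000\,\delta\le\Phi,\qquad s=m/q\ge m^{3/5}.
\]

Each district will value a random set of about $s$ alternatives, and we will plant one alternative $x$ in all the sets. We show that the mechanism seldom selects $x$, and that it cannot compensate by finding another alternative that happens to lie in many sets. The second step needs care, because all districts could use their representatives to report on the same small group of alternatives. To prevent this, we use a fixed point argument to make worthless every alternative that wins too often.

\smallskip
\noindent
{\bf The base distribution.}
Given $\mathbf p\in[0,1/q]^A$, draw sets $S_1,\dots,S_k$ by placing each $a$ in each $S_d$ independently with probability $p_a$. Every agent of district $d$ has value $1/|S_d|$ for each member of $S_d$ and value $0$ for all other alternatives. (If $S_d$ is empty, her values are all $1/m$.) Let $\omega_{\mathbf p}(a)$ be the probability that $a$ wins. This is a polynomial in $\mathbf p$, so by Brouwer's theorem the map
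\[
\mathbf p\mapsto\left(\frac1q\cdot\min\left\{1,\ \max\left\{0,\ 2-\frac{m\cdot\omega_{\mathbf p}(a)}{8}\right\}\right\}\right)_{a\in A}
\]
has a fixed point. From now on $\mathbf p$ is this fixed point, and $P_0$, $\omega$ and $\pi$ refer to the resulting random instance. We have
\begin{equation}\label{eq:fixed}
p_a=1/q\ \text{ if }\ \omega(a)\le8/m,\qquad\qquad\omega(a)<16/m\ \text{ if }\ p_a>0 .
\end{equation}
At most $m/8$ alternatives have $\omega(a)>8/m$, so $7s/8\le\E[|S_d|]\le s$.

Let $C(a)$ be the number of sets that contain $a$, and let $J=8(k/q+\ln m)$. Let $\mathcal G$ be the event that $s/3\le|S_d|\le3s$ for all $d$ and $C(a)\le J$ for all $a$. By \eqref{eq:chernoff}, each size condition fails with probability $e^{-\Omega(s)}$, and each condition on $C(a)$ fails with probability at most $(e/8)^J\le m^{-8}$. Hence $\mathcal G$ fails with probability at most $m^{-3}$.

\smallskip
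\noindent
{\bf The planted distributions.}
For $x$ with $p_x=1/q$, let $P_x$ and $\E_x$ refer to the instance obtained by drawing the sets as above and then adding $x$ to all of them. This has the same law as conditioning each $S_d$ on containing $x$, and the districts remain independent. The event $\mathcal G$ always refers to the sets before $x$ is added. Let $\kappa_x$ be the divergence of the law of $(a_1,\dots,a_k)$ under $P_x$ from its law under $P_0$.

\begin{lemma}\label{lem:choice}
There is an alternative $x$ with $p_x=1/q$, $\omega(x)\le8/m$, $\pi(x)\le16\delta/m$ and $\kappa_x\le4kq\ln m/m$.
\end{lemma}

\begin{proof}
Under $P_0$, on the event $\mathcal G$, every $a$ satisfies
\[
\delta\cdot W(a)\le\frac{3\delta J}{s}=\frac{24\delta(k+q\ln m)}{m}\le24\eta+24m^{-1/5}\ln m\le\frac14 .
\]
So Lemma~\ref{lem:sparse} applies, and at most $m/4$ rare alternatives have $\pi(a)>16\delta/m$. Since $\pi(A)=k$, at most $4k\delta\le m/4$ alternatives are not rare.

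Divergence is additive over independent districts. Applying Lemma~\ref{lem:info}(a) to each district gives $\sum_{a:p_a=1/q}\kappa_a\le kq\ln m$, so at most $m/4$ of these alternatives have $\kappa_a>4kq\ln m/m$. Finally, at most $m/8$ alternatives have $\omega(a)>8/m$, and all others have $p_a=1/q$ by \eqref{eq:fixed}. We have excluded at most $7m/8$ alternatives in total.
\end{proof}

Fix such an $x$. To win with noticeable probability, $x$ must be a representative and must also be singled out by the other districts. The next lemma multiplies the probabilities of these two events, and this product is the source of the term $\sqrt m/k^{1/4}$.

\begin{lemma}\label{lem:seldom}
$P_x[w=x]\le1/(40\delta)$.
\end{lemma}

\begin{proof}
Let $\ell_d(y)=P_x[a_d=y]/P_0[a_d=y]$. District $d$ is conditioned on an event of probability $1/q$, so $\ell_d\le q$. Let $\ell_{-d}=\prod_{d'\ne d}\ell_{d'}(a_{d'})$ and $\Lambda=m^{1/10}$. The representatives other than $a_d$ have divergence at most $\kappa_x$, and $\ln\Lambda-1\ge(\ln m)/20$. So Lemma~\ref{lem:info}(b) gives $P_x[\ell_{-d}>\Lambda]\le80kq/m$. By independence,
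\[
P_x[a_d=x\text{ and }\ell_{-d}>\Lambda\text{ for some }d]\le\sum_dq\,\pi_d(x)\cdot\frac{80kq}{m}\le\frac{1280\,k\delta q^2}{m^2}.
\]
If $x$ wins and this event does not occur, then some $d$ has $a_d=x$ and $\ell_{-d}\le\Lambda$. The likelihood ratio of the whole tuple of representatives is then at most $q\Lambda$. This case therefore has probability at most $q\Lambda\cdot\omega(x)\le8q\,m^{-9/10}$ under $P_x$. Using $\delta\le\eta\Phi$, $q\le\Phi$, $k\Phi^4\le m^2$ and $\Phi^2\le m^{4/5}$, we conclude that
\[
\delta\cdot P_x[w=x]\le1280\eta^2+8\eta\le\frac1{40}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:others}
$\E_x\big[C(w)\cdot\one[w\ne x]\big]\le24k/q$.
\end{lemma}

\begin{proof}
Recall that $k/q\ge1$. If $k/q\ge\ln m$, the expectation is at most $J+km^{-3}\le17k/q$. So assume that $k<q\ln m$. Then
\[
k\le m^{2/5}\ln m,\qquad J\le16\ln m,\qquad\kappa_x\le4m^{-1/5}\ln^2m .
\]
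Only the alternatives in $A'=\{a\ne x:p_a>0\}$ contribute to the expectation. For $a\in A'$ define the random variables
\[
b_d(a)=P_x[a\in S_d\mid a_d],\qquad Y_a=\sum_db_d(a)\cdot\one\big[b_d(a)>e^2/q\big].
\]
Fix $d$. Under $P_x$, let $Q$ be the law of $a_d$ and let $Q_a$ be its law given $a\in S_d$. By Bayes' rule, $b_d(a)=p_aQ_a(a_d)/Q(a_d)$. Since $p_a\le1/q$, the $d$-th term of $Y_a$ has mean at most $p_a\cdot Q_a[Q_a/Q>e^2]$. By Lemma~\ref{lem:info}(b) this is at most $p_a\KL(Q_a\|Q)$. Lemma~\ref{lem:info}(a) now yields
\[
\sum_{a\in A'}\E_x[Y_a]\le k\ln m .
\]
Call $a\in A'$ {\em watched} if $\E_x[Y_a]>m^{-1/2}$, and {\em unwatched} otherwise. The watched alternatives form a fixed set of size at most $m^{9/10}\ln^2m$.

By \eqref{eq:fixed}, $P_0[w\text{ is watched}]\le16m^{-1/10}\ln^2m$. Split according to whether the likelihood ratio of the tuple of representatives exceeds $e^2$. Lemma~\ref{lem:info}(b) then gives
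\[
P_x[w\text{ is watched}]\le e^2P_0[w\text{ is watched}]+\kappa_x=O(m^{-1/10}\ln^2m).
\]
So watched winners contribute at most $J\cdot O(m^{-1/10}\ln^2m)+km^{-3}\le1$ to the expectation.

Given the representatives, the winner is independent of the sets, and the conditional law of $S_d$ depends only on $a_d$. Hence unwatched winners contribute
\[
\E_x\Big[\one[w\text{ is unwatched}]\sum_db_d(w)\Big]\le\frac{e^2k}{q}+\E_x\Big[\max_{a\text{ unwatched}}Y_a\Big].
\]
Each $Y_a$ is a sum of $k$ independent $[0,1]$-valued variables. For unwatched $a$, \eqref{eq:chernoff} gives $P_x[Y_a\ge6]\le m^{-3}$. The expected maximum is thus at most $6+k\cdot m\cdot m^{-3}\le7$. The total is at most $e^2k/q+8\le24k/q$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k$ and $m$, every distributed mechanism has distortion $\Omega(\min\{k,\sqrt m/k^{1/4},m/k\})$, even if different districts may use different in-district rules.
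\end{theorem}

\begin{proof}
Consider the planted instance for $x$. On the event $\mathcal G$, all sets have size between $s/3$ and $3s+1$. Thus $W(x)\ge k/(3s+1)$ on $\mathcal G$, and $\E_x[W(x)]\ge k/(4s)$. The distortion guarantee holds on every instance, so
\[
\E_x[W(w)]\ge\frac{k}{4s\delta}.
\]
On $\mathcal G$ we also have $W(x)\le3k/s$, and $W(a)\le3C(a)/s$ for $a\ne x$. No welfare ever exceeds $k$. By Lemmas~\ref{lem:seldom} and~\ref{lem:others},
\[
\E_x[W(w)]\le\frac3s\left(\frac{k}{40\delta}+\frac{24k}{1000\delta}\right)+\frac{k}{m^3}
=\frac{k}{s\delta}\left(0.147+\frac{1}{1000m^2}\right)<\frac{k}{4s\delta}.
\]
This contradiction shows that every mechanism has distortion above $\eta\Phi$.
\end{proof}

We now combine Theorem~\ref{thm:lower} with {\sc Uniform-of-Range-Voting} for $k\le m^{2/5}$, with {\sc Hints} for $m^{2/5}\le k\le m^{2/3}$, and with {\sc Sampling} for $k\ge m^{2/3}$ or $m<4$.

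\begin{corollary}\label{cor:main}
With symmetric districts, the best possible distortion of a randomized cardinal distributed mechanism is $\Theta(\min\{k,\sqrt m/k^{1/4},m/k\})$ for every fixed $\varepsilon>0$ and all $k\le m^{1-\varepsilon}$. For all $k\ge m^{2/3}$ it is $\Omega(1+m/k)$ and $O(1+(m/k)\log m)$. Its worst case over all $k$ is $\Theta(m^{2/5})$.
\end{corollary}

\subsection{Asymmetric districts}\label{sec:asymmetric}
Our three mechanisms see a district only through $u_d$. For any number of distributions $u_d$, one of them therefore guarantees $\E[W(w)]\ge W^*/\Gamma$, where $\Gamma=O(m^{2/5})$. Grouping the districts by size extends this guarantee to unequal districts.

\begin{theorem}
For districts of arbitrary sizes, there is a mechanism with distortion $O(m^{2/5}\log(km))$, provided that its rules may depend on the list of district sizes.
\end{theorem}

\begin{proof}
Let $K=\lceil\log_2(2km)\rceil$. For $j=0,\dots,K-1$, let group $j$ consist of the districts with $n/2^{j+1}<|N_d|\le n/2^j$. Each group runs the mechanism for its own number of districts, and districts in no group choose arbitrarily. The over-districts rule picks $j$ uniformly and outputs the winner of group $j$, or any representative if that group is empty.

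Let $a^*$ maximize $\SW$, and let $\SW_j(a^*)$ be the total value that the agents in group $j$ have for it. Sizes within a group differ by a factor of at most $2$, so the winner of group $j$ has expected social welfare at least $\SW_j(a^*)/(2\Gamma)$. The districts in no group contain at most $n/(2m)\le\SW(a^*)/2$ agents, so $\sum_j\SW_j(a^*)\ge\SW(a^*)/2$. The expected social welfare is therefore at least $\SW(a^*)/(4K\Gamma)$.
\end{proof}

\section{Open Problems}
Our bounds leave a gap of at most a logarithmic factor when $k=m^{1-o(1)}$, and we do not know whether the logarithmic factor for asymmetric districts is needed. A more substantial question concerns what the districts know. {\sc Hints} tunes its buckets and its sampling rate to $k$; what is the best distortion when the in-district rule must be fixed before the number of districts is known? One could also let each district nominate a short list of alternatives. A district could then attach the strength of its preference to a nomination, so the argument of Lemma~\ref{lem:sparse} would no longer apply, and it would be interesting to see how the price of districts falls with the length of the list.

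\begin{thebibliography}{16}

\bibitem[Abam et~al.(2025)]{abam2025}
Mohammad~Ali Abam, Davoud Kareshki, Marzieh Nilipour, Mohammad~Hossein Paydar, and Masoud Seddighin.
\newblock Tight bounds on the distortion of randomized and deterministic distributed voting.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2025. arXiv:2509.17134.

\bibitem[Acharya et~al.(2018)]{acharya2018}
Jayadev Acharya, Cl\'ement~L. Canonne, and Himanshu Tyagi.
\newblock Distributed simulation and distributed inference.
\newblock arXiv:1804.06952, 2018.

\bibitem[Anshelevich et~al.(2021)]{survey2021}
Elliot Anshelevich, Aris Filos-Ratsikas, Nisarg Shah, and Alexandros~A. Voudouris.
\newblock Distortion in social choice problems: The first 15 years and beyond.
\newblock In \emph{Proceedings of IJCAI}, pages 4294--4301, 2021.

\bibitem[Anshelevich et~al.(2022)]{anshelevich2022}
Elliot Anshelevich, Aris Filos-Ratsikas, and Alexandros~A. Voudouris.
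\newblock The distortion of distributed metric social choice.
\newblock \emph{Artificial Intelligence}, 308:103713, 2022.

\bibitem[Bar-Yossef et~al.(2004)]{baryossef2004}
Ziv Bar-Yossef, T.~S. Jayram, Ravi Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock \emph{Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem[Bhaskar et~al.(2026)]{bhaskar2026}
Umang Bhaskar, Gunjan Kumar, and Soumyajit Pyne.
\newblock Near optimal bounds on distortion with probabilistic cardinal information.
\newblock arXiv:2612.18390, 2026.

\bibitem[Boutilier et~al.(2015)]{boutilier2015}
Craig Boutilier, Ioannis Caragiannis, Simi Haber, Tyler Lu, Ariel~D. Procaccia, and Or~Sheffet.
\newblock Optimal social choice functions: A utilitarian view.
\newblock \emph{Artificial Intelligence}, 227:190--213, 2015.

\bibitem[Caragiannis and Procaccia(2011)]{caragiannis2011}
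Ioannis Caragiannis and Ariel~D. Procaccia.
\newblock Voting almost maximizes social welfare despite limited communication.
\newblock \emph{Artificial Intelligence}, 175(9--10):1655--1671, 2011.

\bibitem[Charikar et~al.(2004)]{charikar2004}
Moses Charikar, Kevin Chen, and Martin Farach-Colton.
\newblock Finding frequent items in data streams.
\newblock \emph{Theoretical Computer Science}, 312(1):3--15, 2004.

\bibitem[Ebadian et~al.(2022)]{ebadian2022}
Soroush Ebadian, Anson Kahng, Dominik Peters, and Nisarg Shah.
\newblock Optimized distortion and proportional fairness in voting.
\newblock In \emph{Proceedings of EC}, pages 563--600, 2022.

\bibitem[Filos-Ratsikas and Voudouris(2024)]{revisiting}
Aris Filos-Ratsikas and Alexandros~A. Voudouris.
\newblock Revisiting the distortion of distributed voting.
\newblock \emph{Theory of Computing Systems}, 68(5):1138--1159, 2024. arXiv:2301.03279.

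\bibitem[Filos-Ratsikas et~al.(2020)]{distributed2020}
Aris Filos-Ratsikas, Evi Micha, and Alexandros~A. Voudouris.
\newblock The distortion of distributed voting.
\newblock \emph{Artificial Intelligence}, 286:103343, 2020.

\bibitem[Mandal et~al.(2019)]{mandal2019}
Debmalya Mandal, Ariel~D. Procaccia, Nisarg Shah, and David~P. Woodruff.
\newblock Efficient and thrifty voting by any means necessary.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, pages 7178--7189, 2019.

\bibitem[Mandal et~al.(2020)]{mandal2020}
Debmalya Mandal, Nisarg Shah, and David~P. Woodruff.
\newblock Optimal communication-distortion tradeoff in voting.
\newblock In \emph{Proceedings of EC}, pages 795--813, 2020.

\bibitem[Procaccia and Rosenschein(2006)]{procaccia2006}
Ariel~D. Procaccia and Jeffrey~S. Rosenschein.
\newblock The distortion of cardinal preferences in voting.
\newblock In \emph{International Workshop on Cooperative Information Agents (CIA)}, pages 317--331, 2006.

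\bibitem[Shamir(2014)]{shamir2014}
Ohad Shamir.
\newblock Fundamental limits of online and distributed algorithms for statistical learning and estimation.
\newblock In \emph{Advances in Neural Information Processing Systems (NIPS)}, 2014.

\bibitem[Voudouris(2023)]{voudouris2023}
Alexandros~A. Voudouris.
\newblock Tight distortion bounds for distributed single-winner metric voting on a line.
\newblock arXiv:2301.01742, 2023.

\end{thebibliography}

\end{document}
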